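# In-Context Factual Recall from a Constant Number of Samples, at Every Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context factual recall (IC-recall), a transformer reads $k$ (subject, answer) pairs, infers the relation behind them, and answers a query from facts stored in a frozen MLP. Huang, Nichani, Lee and Ge (2026) proved that a one-layer transformer can be fine-tuned to do this when $k=2$. Their theorem makes two assumptions on the stored relations and uses a number of samples polylogarithmic in the number of facts. We analyze the same model and algorithm for every fixed $k$ and remove both assumptions. From $\tilde O(k^2/\epsilon)$ samples, however many facts are stored, the model learns the Bayes posterior to error $\epsilon$. Plain gradient descent from a small random initialization is enough. In the original setting, we determine the algorithm's sample complexity up to an absolute constant. We also identify the limiting attention pattern: when the data contain enough hard sequences, the two tokens of each example receive nearly equal weight, and the weights of the examples are close to an arithmetic progression.

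## 1 Introduction

A language model often needs both its prompt and its memory to answer a question. To complete "Japan → yen, Mexico → peso, India → ?", it must recognize from stored facts that the examples concern currencies, and then look up one more fact. Neither step can be done by copying from the prompt.

Huang, Nichani, Lee and Ge [1] model this behavior by the IC-recall task and prove that it can be learned by fine-tuning. Their analysis leaves three gaps between theory and experiment.

- The theorem covers two in-context examples, which must determine the relation. Their experiments also succeed with three examples, and use relation sets too large to be identifiable, such as 64 relations on 8 subjects.
- With $n$ subjects, the proof needs at least order $\log^3 n$ samples. About eight suffice in their experiments.
- Convergence to pairwise attention is proved only for $n=3$.

We address all three.

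### 1.1 Our Results

In the table, $T$ is the decoding temperature, $\delta$ is the failure probability, and $\zeta$ lower bounds the frequency of hard sequences. All results take $T\lesssim1/\log(\text{number of stored facts})$. The assumptions are stated in Section 2.2.

| | $k$ | Assumptions | Samples | Steps | Guarantee |
|---|---|---|---|---|---|
| [1, Thm. 1] | 2 | 1, 2′ | $\omega(T^{-3}\log^2\frac1T\log\frac1\delta)$ | $O(\frac1T\log\frac1T)$ | accuracy $0.99$ on all sequences |
| Thm. 2 | 2 | 1, 2′ | $\Theta(\zeta^{-1}\log\frac1\delta)$ | $O(\frac1T\log\frac1T)$ | accuracy $1-\epsilon$ on all sequences |
| Thm. 1(b) | any | 1, 2 | $O(\zeta^{-1}\log\frac k\delta)$ | $T^{-2}\log^{10}\frac1T$ | accuracy $1-\epsilon$ on all sequences |
| Thm. 1(a) | any | none | $\tilde O(k^2/\epsilon)$ | $T^{-2}\log^{10}\frac1T$ | within $\epsilon$ of the posterior on average |

Theorem 4 describes the limit of training. In some order of the examples, each token of the $i$-th example receives attention close to $\frac{k+1-i}{k(k+1)}$.

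The main difficulty is that for $k\ge3$ the trajectory can meet a succession of saddles, while the algorithm is randomized only once. We show that this single perturbation suffices for all of them.

### 1.2 Related works

**Factual recall in context.** The task, the MLP construction and the algorithm are from [1], which is the strongest earlier result we know for this problem. That work builds on the associative memories of Nichani, Lee and Bietti [2]. Vasudeva et al. [3] study a related contextual recall task through experiments and an attention-only model. The view of in-context learning as posterior inference is due to Xie et al. [4].

**Escaping saddle points.** Randomly initialized gradient descent avoids strict saddles [5], but can take exponential time to pass a chain of them [6]. Jin et al. [7] obtain polynomial time by perturbing repeatedly. We use their idea that the set of points trapped near a saddle is thin, and replace repeated noise by a bound on the density of the iterates. Our path length estimate is in the tradition of Łojasiewicz and Kurdyka; see Josz [8].

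**Implicit bias.** Gradient descent on the logistic loss maximizes the margin of a linear classifier [9]. Varre, Rofin and Flammarion [10] show that attention becomes one-hot in a value–softmax model. In our model the attention approximately maximizes a bilinear margin, which spreads it over all the examples.

## 2 Preliminaries

### 2.1 Transformer architecture

We use the model of [1]. There are $n$ subjects $\mathcal S$, $n$ answers $\mathcal A$, a set $\mathcal R$ of bijections $\mathcal S\to\mathcal A$ called relations, and a token $u_{\rm EoS}$. The token embeddings $\phi(u)$ are orthonormal.

Only the position–position block of the attention matrix is trained, and the other blocks are zero. On input $(u_1,\dots,u_j)$, the attention layer therefore outputs
$$h=\phi(u_j)+\sum_i v_i\phi(u_i),$$
where $v$ is the softmax of a trainable vector that depends only on the length $j$. A frozen MLP with quadratic activation turns $h$ into logits.

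### 2.2 IC-recall task

Fix $k\ge2$ and $n\ge k+1$. Draw $r^*\in\mathcal R$ and distinct subjects $s_1,\dots,s_{k+1}$ uniformly, and put $a_i=r^*(s_i)$. The input is
$$Z=(s_1,a_1,\dots,s_k,a_k,s_{k+1},u_{\rm EoS})\sim P_{\rm IC},$$
and the target is $(r^*,a_{k+1})$.

Let $\mathcal R(Z)$ be the set of relations consistent with the $k$ examples. The *Bayes posterior* of the target is uniform on $\{(r,r(s_{k+1})):r\in\mathcal R(Z)\}$. For a permutation $\pi$ of $[k+1]$, let $Z^\pi$ be the string obtained by replacing each $s_j$ with $s_{\pi(j)}$.

The following assumptions are used only where stated.

**Assumption 1.** Distinct relations agree on fewer than $k$ subjects.

**Assumption 2.** For each transposition $\pi$ of $[k+1]$, we have $|\mathcal R(Z^\pi)|\ge|\mathcal R(Z)|$ with probability at least $\zeta$.

For example, Assumption 2 holds with $\zeta=1$ when $\mathcal R$ is a $k$-transitive group. For $k=2$, following [1], call $Z$ *confusing* if $\mathcal R(Z^{(1\,2)})\ne\emptyset$. Call it *mismatched* if $\mathcal R(Z^\pi)\neq\emptyset$ for some $\pi$ with $\pi(3)\ne3$.

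**Assumption 2′** ($k=2$)**.** Confusing sequences and mismatched sequences each have probability at least $\zeta$.

Assumptions 1 and 2′ are the hypotheses of [1].

### 2.3 Training loss for the IC-recall task

Decoding has two steps, both at temperature $T$. The first samples a relation $r$ from the relation logits, using attention $v=\mathrm{softmax}(\theta)$ with $\theta\in\mathbb R^{2k+2}$. The second appends $r$ to $Z$ and samples from the answer logits, using attention $q=\mathrm{softmax}(\omega)$ with $\omega\in\mathbb R^{2k+3}$.

The dataset $D$ consists of $m$ independent samples. The loss is $L_1(\theta)+L_2(\omega)$, where $L_1$ is the average cross-entropy of $r^*$ and $L_2$ is that of $a_{k+1}$ given $r^*$.

Let $\mathrm{err}(Z)$ be the total variation distance between the law of the decoded pair and the Bayes posterior. Under Assumption 1, this is the probability that the relation or the answer is wrong.

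## 3 MLP associative memory

Write $h_u=\langle h,\phi(u)\rangle$. The memory of [1, Lemma 1] has logits
$$l(r)=\sum_s\big(h_s+h_{r(s)}\big)^2,\qquad l(a)=\sum_s\Big(h_s+\sum_{r:\,r(s)=a}h_r\Big)^2 .$$

Put $\beta=2/T$. Denote the entries of $v$ on $s_i$, $a_j$ and $u_{\rm EoS}$ by $x_i$, $y_j$ and $z$, and set $y_{k+1}=0$. Denote the entries of $q$ on $s_i$ and on the relation token by $q_i$ and $q_0$.

The *pattern* of $r$ on $Z$ is the partial matching $M=\{(i,j)\in[k+1]\times[k]:r(s_i)=a_j\}$. Consistent relations have pattern $\mathrm{id}=\{(j,j):j\le k\}$. Define
$$\Delta_M=\sum_{j\le k}x_jy_j-\sum_{(i,j)\in M}x_iy_j,\qquad w_{Z,M}=\frac{\#\{r\text{ with pattern }M\}}{|\mathcal R(Z)|},$$
$$\ell_Z=\log\sum_M w_{Z,M}e^{-\beta\Delta_M}\ge0,\qquad F=\operatorname*{avg}_{Z\in D}\ell_Z .$$

**Lemma 1.** The difference $L_1-F$ is constant, and $\mathrm{err}(Z)=1-e^{-\ell_Z-L_2}$. Moreover,
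$$L_2=\log\Big(1+\sum_{i\le k}e^{-\beta(1+q_0)(q_{k+1}-q_i)}+(n-k-1)e^{-\beta(1+q_0)q_{k+1}}\Big).$$

*Proof.* Since $r$ is a bijection, $l(r)$ equals $2\sum_{(i,j)\in M}x_iy_j$ plus a term independent of $r$. Each consistent relation thus has probability $e^{-\ell_Z}/|\mathcal R(Z)|$.

Suppose $r$ has been decoded. Up to a common term, the logit of $r(s_i)$ is $2(1+q_0)q_i$, and all other answers have logit zero. So $r(s_{k+1})$ has probability $e^{-L_2}$, with $L_2$ as displayed. Each point in the support of the posterior receives $e^{-\ell_Z-L_2}$ times its posterior mass, which gives the formula for $\mathrm{err}$. ∎

A pattern is *full* if it has $k$ edges. Full patterns have the form $\{(\pi(j),j):j\le k\}$ for a permutation $\pi$ of $[k+1]$, and we identify them with $\pi$. Then
$$\Delta_\pi=\sum_{j\le k+1}(x_j-x_{\pi(j)})y_j,\qquad w_{Z,\pi}=\frac{|\mathcal R(Z^\pi)|}{|\mathcal R(Z)|}=\frac{P_{\rm IC}(Z^\pi)}{P_{\rm IC}(Z)}.$$
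Since $Z\mapsto Z^\pi$ is injective, every relation set satisfies
$$\mathbb E\sum_\pi w_{Z,\pi}\le(k+1)!.\tag{1}$$
This bound will replace identifiability.

Define the *margin* as the smallest gap of a transposition:
$$\Gamma=\min_{i<j\le k+1}(x_i-x_j)(y_i-y_j).$$
The next lemma is a form of the classical rearrangement inequality.

**Lemma 2.** Suppose $\Gamma>0$. After relabeling the examples, the increments $\alpha_i=x_i-x_{i+1}$ and $\gamma_i=y_i-y_{i+1}$ are positive for $i\le k$. With $\alpha_{k+1}=x_{k+1}$,
$$\Delta_M=\sum_{i\le k+1,\ j\le k}c^M_{ij}\alpha_i\gamma_j,$$
where the $c^M_{ij}$ are nonnegative integers and some $c^M_{ii}\ge1$ whenever $M\ne\mathrm{id}$. In particular, $\Gamma=\min_{i\le k}\alpha_i\gamma_i=\min_{M\ne\rm id}\Delta_M$.

*Proof.* The condition $\Gamma>0$ says that $x$ and $y$ are strictly ordered in the same way, with index $k+1$ last. Expanding in increments gives $c^M_{ij}=\min(i,j)-|M\cap([i]\times[j])|\ge0$. If every $c^M_{ii}$ vanishes, then $M$ matches $[i]$ with $[i]$ for each $i\le k$, so $M=\mathrm{id}$. Finally, the transposition $(i\ \,i{+}1)$ has gap $\alpha_i\gamma_i$. ∎

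## 4 Fine-tuning dynamics for IC-Recall

**Algorithm 1** (from [1]).

1. *Stage 1.* From $(\theta,\omega)=0$, take one gradient step of size $\eta_1=c_1T^{3/2}\log\frac1T$.
2. *Stage 2.* Add a uniform perturbation from the ball of radius $\sigma\in[T^4,T^2]$, obtaining $(\theta_0,\omega_0)$. Then take $t$ gradient steps of size $\eta=c_2T^2$.

Here $c_1\ge0$ is any constant, and $c_2>0$ is any constant small enough in terms of $k$. The choice $c_1=0$ is plain gradient descent from a random initialization.

All results assume
$$T\le \frac{C_1}{\log(n|\mathcal R|)}.\tag{2}$$
The constant $C_1>0$ is sufficiently small in terms of $k,c_1,c_2$ and the parameters $\epsilon,\delta,\zeta,B$ of the statement. It does not depend on $n$, $\mathcal R$ or $m$.

Under Assumption 1 we have $|\mathcal R|\le n^k$, so (2) is the condition $T\lesssim1/\log n$ of [1]. That order is necessary, because Lemma 1 gives $L_2\ge\log(1+(n-1)e^{-\beta})$.

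**Theorem 1.** Let $k\ge2$ and $\epsilon,\delta\in(0,\frac12]$, and assume (2). Each of the following holds with probability at least $1-\delta$, simultaneously for all $t\ge T^{-2}\log^{10}\frac1T$.

**(a)** Let $\mathcal R$ be arbitrary, and let
$$m\ge \frac{C_0}\epsilon\Big(k^2\log k\,\log\frac1\epsilon+\log\frac1\delta\Big),$$
where $C_0$ is an absolute constant. Then $\mathbb E_{Z\sim P_{\rm IC}}\,\mathrm{err}(Z)\le\epsilon$.

**(b)** Under Assumptions 1 and 2, let $m\ge8\zeta^{-1}\log(3k^2/\delta)$. Then $\mathrm{err}(Z)\le\epsilon$ for every IC-recall sequence $Z$.

Section 4.1 treats two examples. Sections 4.2 and 4.3 bound the two training losses for general $k$, and Appendix D deduces Theorem 1 from those bounds.

### 4.1 Warm up: two in-context examples

**Theorem 2.** Let $k=2$ and $c_1>0$, and assume (2).

**(a)** Under Assumptions 1 and 2′, let $m\ge64\zeta^{-1}\log(12/\delta)$. There is a constant $C_2$ such that, with probability at least $1-\delta$, every sequence has $\mathrm{err}(Z)\le\epsilon$ at time $t=\lceil \frac{C_2}T\log\frac1T\rceil$. The conclusion extends to all later times if $n\ge2+4/\zeta$. For smaller $n$, it extends to all later times once $m\ge C(\epsilon,\zeta)\log\frac1\delta$.

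**(b)** For each $\zeta\le\frac1{12}$ and all large primes $n$, some $\mathcal R$ satisfying Assumptions 1, 2 and 2′ has the following property. With probability at least $e^{-12\zeta m}$, the accuracy of the final answer on some sequence is below $0.9$ for all $t\le e^{c/T}$, where $c>0$ is a constant. Thus Algorithm 1 needs $m\ge\frac1{12\zeta}\log\frac1\delta$ to succeed within that time.

The samples in [1] serve to make $x_1-x_2=o(T^2)$ after Stage 1, so that a general saddle escape lemma applies. This symmetry is unnecessary. The only competitor left after Stage 1 has gap $(x_1-x_2)(y_1-y_2)$, and the sum of the two factors grows geometrically even from an unbalanced start. The proof is in Appendix A.

### 4.2 Analysis on the first decoding step

**Theorem 3.** Fix $k\ge2$, $\epsilon>0$ and $B\ge1$, and assume (2). Let $D$ be any dataset with $\operatorname{avg}_{Z\in D}\sum_\pi w_{Z,\pi}\le B$. With probability at least $1-e^{-1/\sqrt T}$ over the perturbation, $F(\theta_t)\le\epsilon$ for all $t\ge T^{-2}\log^{10}\frac1T$.

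The proof, in Appendix B, has three parts.

**The trajectory is short.** At each point near the origin, a single direction improves the gaps of all full patterns, so their gradients cannot cancel. It follows that the gradient is small only when the loss is near one of a bounded number of values. This limits the path length to $\tilde O(\sqrt T)$.

**The iterates stay spread out.** The gaps are bilinear in $(x,y)$, so the leading part of the Hessian has trace zero. The remainder is controlled by the gradient. Along a short path, volume therefore contracts by a factor of at most $\exp(\tilde O(T^{-1/2}))$.

**Trapped sets are thinner still.** A short trajectory must linger somewhere. If the loss there exceeds $\epsilon$, the Hessian has an eigenvalue below $-c/T$. The points that linger so long have too little volume to be hit.

### 4.3 Analysis on the second decoding step

**Lemma 3.** Fix $\epsilon>0$ and assume (2). Then $L_2(\omega_t)\le\epsilon$ for all $t\ge1/T$.

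As in [1], the reason is that more attention on the query subject improves every gap. Appendix C gives a proof that does not need Stage 1.

### 4.4 Pairwise attention at convergence

**Theorem 4.** Assume (2) and Assumption 2, and let $m\ge8\zeta^{-1}\log(3k^2/\delta)$. With probability at least $1-\delta$, every limit point of $\mathrm{softmax}(\theta_t)$ satisfies, after relabeling the examples,
$$x_{k+1}=z=0,\qquad |x_i-y_i|\le e^{-c/T},\qquad x_i=\frac{k+1-i}{k(k+1)}+O\Big(T\log\frac{|\mathcal R|}T\Big)\quad(i\le k).$$
Its margin is within $O(T\log\frac{|\mathcal R|}T)$ of the largest possible value, $(k(k+1))^{-2}$.

The proof is in Appendix E. For $k=2$ the pattern is $(\frac13,\frac13,\frac16,\frac16,0,0)$, which has the form proved for $n=3$ in [1, Theorem 2].

**Remark.** Appendix B of [1] obtains $(4-\sqrt6)/10$ in place of $1/6$. It uses a logit gap $-3x^2$ where its Table 2 gives $-2x^2$. With the latter value, that calculation also yields $1/6$.

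## 5 Conclusion

For every fixed context length, gradient descent learns IC-recall from a number of samples that does not grow with the stored knowledge. No identifiability assumption is needed.

Several limitations remain. We keep the constructed MLP and the partial fine-tuning of [1]. Our sample bounds are polynomial in $k$, but our proof gives no polynomial bound on $1/C_1$. The lower bound in Theorem 2 concerns Algorithm 1 only. We also do not know whether $\tilde O(1/T)$ steps suffice for $k\ge3$.

## Appendix

**Conventions.** Constants $c,C$ may depend on $k,c_1,c_2,\epsilon,\delta,\zeta,B$, but not on $n,\mathcal R,D,T$. The constant $C_1$ is chosen last. By (2), we may therefore assume that $\beta$ is large and that $n|\mathcal R|\le e^{c\beta}$ for any prescribed $c$. Write
$$N=2k+2,\quad \mu=\frac1N,\quad\lambda=\log\beta,\quad\rho=\frac{\lambda^2}{\sqrt\beta},\quad F_t=F(\theta_t),\quad G_t=\|\nabla F(\theta_t)\|.$$

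Differentiating the log-sum-exp gives $\|\nabla F\|\le C\beta$ and $\|\nabla^2F\|\le C\beta^2$ everywhere, with $C$ depending only on $k$. We take $c_2$ small enough that $\eta\|\nabla^2F\|\le\frac12$. Then
$$F_t-F_{t+1}\ge\tfrac12\eta G_t^2.\tag{3}$$
The same statements hold for $L_2$. Stage 1 moves by $O(\lambda/\sqrt\beta)$, so $\|\theta_0\|,\|\omega_0\|\le\rho/2$.

At $\theta=0$ we have $\Delta_M=(k-|M|)\mu^2$. Fix a ball $\mathbb B$ about $0$, of constant radius, on which $v_i\ge\mu/2$ for all $i$ and $\Delta_M\ge\mu^2/2$ for all non-full $M$.

Define $\bar\ell_Z$ and $\bar F$ like $\ell_Z$ and $F$, but with full patterns only. Since $\bar\ell_Z\ge0$ and $\sum_Mw_{Z,M}\le|\mathcal R|$,
$$\|\ell_Z-\bar\ell_Z\|_{C^2(\mathbb B)}\le C\beta^2|\mathcal R|e^{-\beta\mu^2/2}\le e^{-c\beta}.\tag{4}$$

We also use the Chernoff bound: an event of probability at least $\zeta$ has empirical frequency below $\zeta/2$ with probability at most $e^{-m\zeta/8}$.

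## A Proof of Theorem 2

### A.1 Upper bound

The two stages play the same roles as in [1, Appendix C]. Except with probability $\delta/3$, confusing and mismatched sequences each form a fraction at least $\zeta/2$ of $D$. We index the coordinates of $\theta$ by the tokens in their positions.

**Stage 1.** At $\theta=0$ we have $\Delta_\pi=0$ and $\nabla\Delta_\pi=\mu^2(e_{s_{\pi(3)}}-e_{s_3})$. On a mismatched sequence, at least a third of the full patterns present have $\pi(3)\ne3$. By (4), Stage 1 ends within $e^{-c\beta}$ of
$$\tilde\theta=b_1e_{s_1}+b_2e_{s_2}-be_{s_3},\qquad b_1,b_2\ge0,\quad b=b_1+b_2=\Theta(\lambda/\sqrt\beta).$$

Within distance $b/4$ of $\tilde\theta$, every $\pi$ with $\pi(3)\neq3$ has $\Delta_\pi\ge\mu^2b/2-O(b^2)$. On this ball, in both value and gradient,
$$F=f\log(1+e^{-\beta\Delta})+O(\beta^{-10}),\qquad\Delta=(x_1-x_2)(y_1-y_2),$$
where $f\ge\zeta/2$ is the fraction of confusing sequences.

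At $\theta_0$ we have $|y_1-y_2|=O(\sigma)$, so $F_0\le1$. By (3) and Cauchy–Schwarz, $\|\theta_t-\theta_0\|\le\sqrt{2\eta t}=o(b)$ for $t=O(\beta\lambda)$. The iterates stay in the ball for that long.

**Stage 2.** Let $X=\theta_{s_1}-\theta_{s_2}$, $Y=\theta_{a_1}-\theta_{a_2}$ and $u^\pm=X\pm Y$. We have $\Delta=XY\varphi(\theta)$, where $\varphi$ is smooth and $\varphi(0)=\frac1{36}$. With $\chi_t=\eta\beta f/(1+e^{\beta\Delta(\theta_t)})$, this gives
$$u^\pm_{t+1}=\Big(1\pm\frac{\chi_t}{18}\Big)u_t^\pm+O\big(\chi_tb\,(|u^+_t|+|u^-_t|)+\beta^{-10}\big).$$

The density of $u_0^+$ is at most $C/\sigma$, so $|u_0^+|\ge c\sigma$ except with probability $\delta/3$. In that case $|u_0^-|\le|u_0^+|+2|Y_0|\le C'|u_0^+|$ for a constant $C'\ge1$.

Fix a small constant $\epsilon'>0$. While $F_t>\epsilon'$, we have $\chi_t\ge c/\beta$. Since $\sigma\ge T^4$, induction shows that the error term is $o(\chi_t|u_t^+|)$ and that
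$$|u^+_{t+1}|\ge(1+\chi_t/20)|u_t^+|,\qquad|u^-_{t+1}|\le C'|u^+_{t+1}|.$$
As $|u^+_t|\le1$ in the ball, this can last only $O(\beta\lambda)$ steps.

At the stated time we therefore have $F\le\epsilon'$, and hence $e^{-\beta\Delta}=O(\epsilon'/\zeta)$. All other competitors contribute $O(\beta^{-10})$ to $\ell_Z$ on every sequence. Lemmas 1 and 3 give $\mathrm{err}(Z)\le\epsilon$ when $\epsilon'$ is small enough.

**Later times.** Fix $(a_1,a_2)$. By Assumption 1, the pairs $(r^{-1}(a_1),r^{-1}(a_2))$ are $|\mathcal R|$ distinct arcs of a digraph on $\mathcal S$. Let $d^+,d^-$ be its out- and in-degrees. Given $(a_1,a_2)$, the pair $(s_1,s_2)$ is a uniform arc, and $s_3$ is uniform among the other $n-2$ vertices.

The transpositions $(2\,3)$ and $(1\,3)$ occur for $\sum_sd_s^+(d_s^+-1)$ and $\sum_sd_s^-(d_s^--1)$ triples, respectively. Each 3-cycle occurs for at most $\sum_sd^+_sd^-_s$ triples. By symmetry, the two transpositions have the same overall probability $p$. Using $2d^+d^-\le(d^+)^2+(d^-)^2$ and averaging over $(a_1,a_2)$,
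$$\zeta\le\Pr(\text{mismatched})\le4p+\frac2{n-2}.$$

If $n\ge2+4/\zeta$, Assumption 2 therefore holds with $\zeta/8$. Except with probability $3e^{-m\zeta/64}\le\delta/4$, Lemma 9 below applies with that parameter and covers all later times.

Otherwise $n$ is bounded in terms of $\zeta$, and every sequence has probability at least $n^{-5}$. We then use Lemma 8 with $\epsilon n^{-5}$ in place of $\epsilon$, together with the monotonicity of $F_t$. ∎

### A.2 Lower bound

Identify $\mathcal S$ and $\mathcal A$ with $\mathbb F_n$. Choose $H\subset\mathbb F_n^*$ with $|H|=\lceil\zeta n\rceil+1$ and $|H\cap(-H)|=2\lceil\zeta|H|/2\rceil$. Let $\mathcal R$ consist of the affine maps with slope in $H$. Assumption 1 holds.

If $r^*$ has slope $g$, the confusing map has slope $-g$. So the probability of a confusing sequence lies in $[\zeta,\zeta+o(1)]$ as $n\to\infty$.

For each of the four mismatched patterns, the required slope is an injective function of $s_3$. Each pattern thus has probability at most $|H|/(n-2)$. For the two transpositions the slope is uniform on $\mathbb F_n^*\setminus\{g\}$, so their probability is $(|H|-1)/(n-2)\ge\zeta$. Hence Assumptions 2 and 2′ hold.

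With probability at least $(1-6\zeta)^m\ge e^{-12\zeta m}$, no sample is confusing or mismatched. Then $\bar F\equiv0$, and (4) gives $\|\theta_t\|\le2T^2$ for $t\le e^{c/T}$.

Take a confusing sequence with $2s_3\ne s_1+s_2$. Its confusing relation $r'(s)=r^*(s_1+s_2-s)$ differs from $r^*$ at $s_3$. All full patterns have $\beta\Delta_\pi=O(T)$, so $r^*$ and $r'$ are each decoded with probability at least $\frac16-o(1)$. The answer is wrong with probability $1-e^{-L_2}$ after $r^*$, and with probability at least $e^{-L_2}$ after $r'$. The total error is at least $\frac16-o(1)>0.1$. ∎

## B Proof of Theorem 3

Write $\Delta_\pi=\frac12v^\top Q_\pi v$, where $Q_\pi$ is symmetric with zero diagonal, and let $d_\pi=\|Q_\pi v\|$. Let $V=\mathrm{diag}(v)$, and let $J=V-vv^\top$ be the Jacobian of the softmax. If the entries of $\dot v$ sum to zero, then $JV^{-1}\dot v=\dot v$. So on $\mathbb B$, every bounded direction tangent to the simplex comes from a bounded direction in $\theta$.

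Let $p_{Z,\pi}=w_{Z,\pi}e^{-\beta\Delta_\pi-\bar\ell_Z}$. Write $\mathbb E_p$ for the average over $Z\in D$ and $\pi\sim p_Z$, so that $\nabla\bar F=-\beta\,\mathbb E_p\nabla\Delta_\pi$. Put
$$S=\mathbb E_pd_\pi,\qquad A=V(\mathbb E_pQ_\pi)V,\qquad\tau=\frac1{\beta\lambda}.$$

### B.1 The loss landscape

**Lemma 4.** On $\mathbb B$, with derivatives taken in $\theta$:

1. $\|\nabla\Delta_\pi\|\le Cd_\pi$ and $|\Delta_\pi|\le Cd_\pi\min(d_\pi,\|\theta\|)$.
2. $\langle\theta,\nabla\Delta_\pi\rangle\le2\max(\Delta_\pi,0)+C\|\theta\|^2d_\pi$.
3. $\nabla^2F=-\beta A+E$, where $\operatorname{tr}A=0$, $\|A\|\le C$ and $\|E\|\le C\beta^2S+e^{-c\beta}$.

*Proof.* We have $\nabla\Delta_\pi=JQ_\pi v$. Also $2\Delta_\pi=(Q_\pi v)^\top Q_\pi^\dagger(Q_\pi v)=O(d_\pi^2)$, where $\dagger$ denotes the pseudoinverse.

If $\pi(k+1)=k+1$, then $Q_\pi\mathbf 1=0$, so $2\Delta_\pi=\langle v-\mu\mathbf 1,Q_\pi v\rangle$. Since $J\theta=v-\mu\mathbf 1+O(\|\theta\|^2)$, items 1 and 2 follow.

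Otherwise $d_\pi\ge|\partial\Delta_\pi/\partial x_{k+1}|\ge\mu/2$. Since $\Delta_\pi$ vanishes at $\theta=0$, Taylor's theorem gives $\Delta_\pi=O(\|\theta\|)$ and $\langle\theta,\nabla\Delta_\pi\rangle=\Delta_\pi+O(\|\theta\|^2)$. Items 1 and 2 follow again.

By the chain rule, $\nabla^2\Delta_\pi=JQ_\pi J+O(d_\pi)=VQ_\pi V+O(d_\pi)$. Moreover,
$$\nabla^2\bar F=-\beta\,\mathbb E_p\nabla^2\Delta_\pi+\beta^2\operatorname*{avg}_Z\mathrm{Cov}_{p_Z}(\nabla\Delta_\pi).$$
The averaged covariance has norm at most $C\,\mathbb E_pd_\pi^2\le CS$. Now (4) gives item 3. ∎

**Lemma 5 (no cancellation).** On $\mathbb B$, $\ \beta S\le C\|\nabla\bar F\|\le C\|\nabla F\|+e^{-c\beta}$.

*Proof.* For $b\in\mathbb R^{k+1}$, let $\mathrm{rk}(b)$ be its vector of ranks, with the smallest entry ranked 1 and ties broken arbitrarily. Every rearrangement $b'$ of $b$ satisfies
$$\langle\mathrm{rk}(b),b-b'\rangle\ge\tfrac12\|b-b'\|_1.$$
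To see this, order the indices so that $b$ is decreasing. The partial sums $P_j=\sum_{i\le j}(b_i-b_i')$ are nonnegative. The left side equals $\sum_jP_j$, and $|b_j-b'_j|\le P_j+P_{j-1}$.

Take $\dot x=\mathrm{rk}(y)$ and $\dot y=\mathrm{rk}(x)-\mathrm{rk}(x)_{k+1}\mathbf 1$, so that $\dot y_{k+1}=0$. Choose $\dot z$ so that the entries of $\dot v$ sum to zero. Along this direction, for every $\pi$,
$$\dot\Delta_\pi=\langle\mathrm{rk}(y),y-y\circ\pi^{-1}\rangle+\langle\mathrm{rk}(x),x-x\circ\pi\rangle\ge\tfrac12\|Q_\pi v\|_1\ge\tfrac12d_\pi.$$
Thus $\bar F$ has derivative at most $-\beta S/2$ in a bounded direction. The second inequality follows from (4). ∎

**Lemma 6 (plateaus).** There is a set $\Lambda\subset\mathbb R$ with $|\Lambda|\le C$ such that the following hold whenever $\|\theta\|\le\rho$.

1. $\mathrm{dist}(F,\Lambda)\le C\rho\,(\|\nabla F\|+1/\beta)$.
2. If $F>\epsilon$ and $S\le\tau$, then $A$ has an eigenvalue at least a constant $g_0>0$.

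*Proof.* For a set $\mathcal T$ of permutations containing the identity, put
$$W_Z=\sum_{\pi\in\mathcal T}w_{Z,\pi}\ge1,\qquad F_{\mathcal T}=\operatorname*{avg}_Z\log W_Z.$$
Let $\Lambda$ consist of all the numbers $F_{\mathcal T}$. Put $u_Z=p_Z(\mathcal T^c)$ and $u=\operatorname{avg}_Zu_Z$.

Start from the identity $\bar\ell_Z=\sum_\pi p_{Z,\pi}\big(-\beta\Delta_\pi+\log\frac{w_{Z,\pi}}{p_{Z,\pi}}\big)$. By Jensen's inequality, the logarithmic terms in $\mathcal T$ sum to at most
$$(1-u_Z)\log\frac{W_Z}{1-u_Z}\le\log W_Z+u_Z.$$
By Jensen's inequality again, the remaining logarithmic terms, averaged over $Z$, sum to at most $u\log(B/u)$. Hence
$$\bar F\le F_{\mathcal T}+\beta\,\mathbb E_p|\Delta_\pi|+u\log(eB/u).\tag{5}$$

For item 1, take $\mathcal T=\{\pi:d_\pi\le\beta^{-1/2}\}$. On this set $\beta|\Delta_\pi|\le C$ by Lemma 4, so
$$W_Ze^{-\bar\ell_Z}=\sum_{\pi\in\mathcal T}p_{Z,\pi}e^{\beta\Delta_\pi}\le1+C\beta\sum_\pi p_{Z,\pi}|\Delta_\pi|.$$
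This gives the reverse bound $F_{\mathcal T}\le\bar F+C\beta\,\mathbb E_p|\Delta_\pi|$.

Lemma 4 gives $\mathbb E_p|\Delta_\pi|\le C\rho S$, and Markov's inequality gives $u\le\sqrt\beta S$. Also $u\log(eB/u)\le C\lambda(u+\beta^{-10})$. Therefore $|\bar F-F_{\mathcal T}|\le C\rho\beta S+C\beta^{-9}$, and Lemma 5 gives item 1.

For item 2, apply (5) with $\mathcal T=\{\mathrm{id}\}$. Then $F_{\mathcal T}=0$ and $\beta\,\mathbb E_p|\Delta_\pi|=o(1)$, which forces $u\ge c$. Let $\dot x_i=\dot y_i=k+1-i$ and $\dot z=0$, and put $\xi=V^{-1}\dot v$. Then $\|\xi\|\le C$ and
$$\xi^\top A\xi=\mathbb E_p\sum_j(j-\pi(j))^2\ge2u.\qquad∎$$

### B.2 The trajectory is short

Set $K=\lceil\lambda^5\sqrt\beta\rceil$, $H=\lceil\lambda^4\beta^{3/2}\rceil$ and $\bar t=KH$. Then $\bar t\le2\lambda^9\beta^2\le T^{-2}\log^{10}\frac1T$.

**Lemma 7.** If $\|\theta_0\|\le\rho/2$, then $\|\theta_t\|\le\rho$ for all $t\le\bar t$, and $\sum_{t<\bar t}\eta G_t\le C\lambda\rho$.

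*Proof.* Suppose $\|\theta_j\|\le\rho$ for all $j<t$, where $t\le\bar t$. We first bound the path length up to time $t$.

Steps with $G_j\le1/\beta$ contribute at most $\eta\bar t/\beta=o(\rho)$. For $1/\beta\le g\le C\beta$, consider the steps with $g<G_j\le2g$. By (3), the intervals $(F_j-\frac12\eta G_j^2,F_j]$ are disjoint. By Lemma 6 and the bound $\eta g\le\rho$, they lie within $C\rho g$ of $\Lambda$. Their total length is thus at most $C\rho g$, so these steps have $\sum\eta G_j\le C\rho$. Since $O(\lambda)$ dyadic values of $g$ suffice,
$$\sum_{j<t}\eta G_j\le C\lambda\rho.$$

We next bound the outward movement. Patterns with $\beta\Delta_\pi>10\lambda$ have total $\mathbb E_p$-mass at most $B\beta^{-10}$. Those with $0\le\beta\Delta_\pi\le10\lambda$ satisfy $\Delta_\pi\le C\sqrt{\lambda/\beta}\,d_\pi$, because $\sqrt{\Delta_\pi}\le Cd_\pi$. Lemmas 4 and 5 now give
$$-\langle\theta_j,\nabla F(\theta_j)\rangle\le C\sqrt{\lambda/\beta}\;G_j+C\beta^{-9}.$$
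Expand $\|\theta_{j+1}\|^2$, use $\eta G_j\le C/\beta$ on the quadratic term, and sum over $j$:
$$\|\theta_t\|^2\le\frac{\rho^2}4+C\sqrt{\lambda/\beta}\cdot\lambda\rho+C\lambda^9\beta^{-9}=\rho^2\Big(\frac14+O(\lambda^{-1/2})\Big).$$
This closes the induction. ∎

### B.3 Escaping all saddles

**Density of the iterates.** The map $\Phi(\theta)=\theta-\eta\nabla F(\theta)$ is injective, since $\eta\nabla F$ is $\frac12$-Lipschitz. We have $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$. Together with Lemmas 4 and 5, this gives, at each $\theta_t$ with $t\le\bar t$,
$$-\log\det\nabla\Phi\le\eta\operatorname{tr}\nabla^2F+\eta^2\|\nabla^2F\|_{\rm F}^2\le C\eta\|E\|+C\eta^2\beta^2\le C\beta\eta G_t+C\beta^{-2}.$$
By Lemma 7, the sum along any trajectory is at most $C\lambda^3\sqrt\beta$. The density of $\theta_0$ is at most $C\sigma^{-N}\le\beta^C$. By change of variables, every measurable $\mathcal X$ and every $t\le\bar t$ satisfy
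$$\Pr(\theta_t\in\mathcal X)\le\exp(C\lambda^3\sqrt\beta)\,\mathrm{vol}(\mathcal X).\tag{6}$$

**Trapped sets.** Let $\mathcal Q=\{\theta:\|\theta\|\le\rho,\ F>\epsilon,\ S\le\tau\}$, and choose a $\tau$-net $\mathcal N\subset\mathcal Q$ of size at most $\beta^C$. For $\bar\theta\in\mathcal N$, define
$$\mathcal X_{\bar\theta}=\{\theta:\|\Phi^j(\theta)-\bar\theta\|\le2\tau\text{ for }0\le j\le H\}.$$

Within distance $2\tau$ of $\bar\theta$, each $p_{Z,\pi}$ changes by a factor $1+O(1/\lambda)$, and each $d_\pi$ changes by $O(\tau)$. So $S=O(\tau)$ there. Lemma 4 gives $\nabla^2F=-\beta(\bar A+O(1/\lambda))$ on this ball, where $\bar A=A(\bar\theta)$.

By Lemma 6, $\bar A$ has an eigenvalue at least $g_0$. It has only $N-1$ others, so some interval $(g_1,g_2)\subset(0,g_0)$ of length $g_0/N$ contains none. Let $U\neq0$ be the span of the eigenvectors with eigenvalue at least $g_2$.

Take two points of $\mathcal X_{\bar\theta}$ whose difference lies in $U$. Decompose the difference of their $j$-th iterates as $\xi_j+\xi_j'\in U\oplus U^\perp$. As long as $\|\xi'_j\|\le\|\xi_j\|$,
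$$\|\xi_{j+1}\|\ge\big(1+\eta\beta(g_2-C/\lambda)\big)\|\xi_j\|,\qquad\|\xi'_{j+1}\|\le\big(1+\eta\beta(g_1+C/\lambda)\big)\|\xi_j\|.$$
The condition therefore persists, and $4\tau\ge\|\xi_H\|\ge(1+c/\beta)^H\|\xi_0\|$. Integrating along lines in a fixed direction of $U$ gives
$$\mathrm{vol}(\mathcal X_{\bar\theta})\le\exp(-c\lambda^4\sqrt\beta).\tag{7}$$

**Conclusion.** Suppose $F_{\bar t}>\epsilon$. Divide the trajectory into $K$ blocks of $H$ steps. By Lemma 7, some block has path length at most $C\lambda\rho/K\le\tau$. Some step in that block has $G_t\le\tau/(\eta H)\le C\tau\sqrt\beta$. Lemma 5 then gives $S(\theta_t)\le\tau$, so $\theta_t\in\mathcal Q$.

The first iterate of the block therefore lies in some $\mathcal X_{\bar\theta}$. By (6), (7) and a union bound, this has probability at most
$$K\beta^C\exp\big(C\lambda^3\sqrt\beta-c\lambda^4\sqrt\beta\big)\le e^{-\sqrt\beta}.$$
Since $F_t$ is nonincreasing, Theorem 3 follows. ∎

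## C Proof of Lemma 3

Write $q_*=q_{k+1}$. Each gap in $L_2$ has the form $(1+q_0)(q_*-q')$ with $q'\in\{0,q_1,\dots,q_k\}$. Its derivative in the coordinate of $\omega$ at the query subject is
$$(1+q_0)q_*(1-q_*+q')-q_0q_*(q_*-q')\ge q_*(1-2q_*).$$
This is at least $c$ on a ball of constant radius about $0$. On that ball, $\|\nabla L_2\|\ge c\beta(1-e^{-L_2})\ge c'\beta$ whenever $L_2>\epsilon$.

Initially $L_2\le C\beta\rho$, since $k$ gaps are $O(\rho)$ and the others are at least $c$. By (3), each step taken in the ball with $L_2>\epsilon$ has length at most $C/\beta$ times the decrease in loss. These steps have total length $O(\rho)$, so the iterates stay in the ball until $L_2\le\epsilon$.

Each such step lowers $L_2$ by at least $\frac12\eta(c'\beta)^2\ge c$. There are thus at most $C\beta\rho\le1/T$ of them, and $L_2$ is nonincreasing afterwards. ∎

## D Proof of Theorem 1

We use two published facts.

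- [11, Theorem 2.2] Suppose membership in a class of sets with $p$ real parameters is given by a Boolean formula in $s$ polynomial inequalities of degree at most $e_0$ in the parameters and the instance. Then the class has VC dimension at most $2p\log_2(8e\,e_0s)$.
- [12, Theorem 5.1, with Sauer's lemma] For a class of VC dimension at most $d\le m$, with probability at least $1-\delta$, every member $\mathcal E$ satisfies
$$P(\mathcal E)\le2\hat P(\mathcal E)+\frac4m\Big(d\log\frac{2em}d+\log\frac4\delta\Big),$$
where $\hat P$ is the empirical measure.

**Lemma 8.** Let $m$ be as in Theorem 1(a). There is $\epsilon'=\epsilon'(k,\epsilon)>0$ such that, with probability at least $1-\delta/3$, every $\theta$ with $F(\theta)\le\epsilon'$ has $\mathbb E(1-e^{-\ell_Z})\le3\epsilon/4$.

*Proof.* There are at most $(k+2)^k$ patterns. Put $b=\epsilon/(4(k+2)^k)$ and
$$\mathcal E_v=\{Z:\ w_{Z,M}e^{-\beta\Delta_M(v)}>b\text{ for some }M\ne\mathrm{id}\}.$$
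Encode $Z$ by the thresholds $\beta^{-1}\log(w_{Z,M}/b)$, using $-2$ when $w_{Z,M}=0$. Membership in $\mathcal E_v$ is then a disjunction of at most $(k+2)^k$ quadratic inequalities, with $2k+2$ parameters. The VC dimension is $O(k^2\log k)$.

For large enough $C_0$, with probability at least $1-\delta/3$, every $v$ therefore satisfies $P(\mathcal E_v)\le2\hat P(\mathcal E_v)+\epsilon/4$. Take $\epsilon'=\frac\epsilon8\log(1+b)$. On $\mathcal E_v$ we have $\ell_Z>\log(1+b)$, so $\hat P(\mathcal E_v)\le\epsilon/8$ and $P(\mathcal E_v)\le\epsilon/2$. Off $\mathcal E_v$ we have $\ell_Z\le\epsilon/4$. ∎

Call $D$ *rich* if, for each transposition $\pi$, at least a fraction $\zeta/2$ of its sequences have $w_{Z,\pi}\ge1$. Rich data satisfy $F\ge\frac\zeta2\log(1+e^{-\beta\Gamma})$. Consequently,
$$F\le\frac\zeta{12}\quad\Longrightarrow\quad\beta\Gamma\ge\psi:=\log\frac\zeta{4F}>1.\tag{8}$$

**Lemma 9.** Suppose Assumption 1 holds and $D$ is rich. If $\|\theta_{t'}\|\le\rho$ and $F_{t'}\le\epsilon'\le\zeta/12$, then for all $t\ge t'$ and all $Z$,
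$$\ell_Z(\theta_t)\le4(k+1)!\,\epsilon'/\zeta+e^{-c\beta}.$$

*Proof.* While $\theta_t\in\mathbb B$, the bound follows from (4), (8), Lemma 2 and $w_{Z,\pi}\le1$. We show that the margin is at least a constant by the time the iterates leave $\mathbb B$.

Let $t\ge t'$ and $\theta_t\in\mathbb B$. Increase all $\alpha_i,\gamma_i$ with $i\le k$ at unit rate, decreasing $z$ to compensate. By Lemma 2, every $\Delta_M$ with $M\ne\mathrm{id}$ increases at rate at least $\min_{i\le k}(\alpha_i+\gamma_i)\ge2\sqrt\Gamma$. Since $\ell_Z\le C$,
$$G_t\ge c\beta\sqrt\Gamma\,\operatorname*{avg}_Z(1-e^{-\ell_Z})\ge c\sqrt{\beta\psi_t}\,F_t.$$
We also have $(F_t-F_{t+1})/F_t\le\min(1,\psi_{t+1}-\psi_t)$. Hence (3) gives
$$\eta G_t\le\frac{C\min(1,\psi_{t+1}-\psi_t)}{\sqrt{\beta\psi_t}}\le\frac C{\sqrt\beta}\big(\sqrt{\psi_{t+1}}-\sqrt{\psi_t}\big).$$

Summing shows that $\psi\ge c\beta$ at the first exit from $\mathbb B$. Since $\psi_t$ is nondecreasing, $\Gamma\ge c$ from then on. Lemma 2 then gives $\ell_Z\le|\mathcal R|e^{-\beta\Gamma}\le e^{-c'\beta}$. ∎

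*Proof of Theorem 1.* By (1) and Markov's inequality, the hypothesis of Theorem 3 holds with $B=3(k+1)!/\delta$, except with probability $\delta/3$. Fix a small constant $\epsilon'$. Appendix B gives $F_{\bar t}\le\epsilon'$ and $\|\theta_{\bar t}\|\le\rho$, except with a further probability $\delta/3$. Lemma 3 gives $L_2\le\epsilon/4$ for $t\ge\bar t$.

By Lemma 1, $\mathrm{err}(Z)\le(1-e^{-\ell_Z})+L_2$. Part (a) now follows from Lemma 8. For part (b), the dataset fails to be rich with probability at most $\binom{k+1}2e^{-m\zeta/8}\le\delta/3$, and Lemma 9 applies. ∎

## E Proof of Theorem 4

As in Appendix D, with probability at least $1-\delta$ the data are rich and eventually $F_t\le\zeta/12$. Neither fact uses Assumption 1.

Let $v$ be a limit point. By (8), $\Gamma(v)\ge1/\beta$. Relabel the examples as in Lemma 2, and put
$$\kappa=\frac1{k(k+1)},\qquad h=\frac{\log(\beta^2|\mathcal R|)}\beta.$$
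By (2), $h$ is smaller than any prescribed constant.

**Stationarity.** Give each $M\ne\mathrm{id}$ the mass $\operatorname{avg}_Zw_{Z,M}e^{-\beta\Delta_M-\ell_Z}$, and normalize to obtain a distribution $\nu$. Before normalization, the transposition attaining $\Gamma$ has mass at least $(\zeta/2-F)e^{-\beta\Gamma}\ge\frac\zeta4e^{-\beta\Gamma}$. Therefore
$$\nu(\Delta_M\ge\Gamma+u)\le4\zeta^{-1}|\mathcal R|e^{-\beta u}\qquad(u\ge0).\tag{9}$$

By (3), $G_t\to0$, and $\nabla_\theta F$ is a continuous function of $v$ on the closed simplex. Let $g=\mathbb E_\nu\Delta_M\geq\Gamma>0$. Since each $\Delta_M$ is homogeneous of degree two, the vanishing of the gradient reads
$$v_i\big(\mathbb E_\nu\partial_{v_i}\Delta_M-2g\big)=0\quad\text{for all }i.$$
As $\partial_z\Delta_M=0$ and $\partial_{x_{k+1}}\Delta_M\le0$, we obtain $z=x_{k+1}=0$. The other coordinates are positive, so
$$\mathbb E_\nu\partial_{\alpha_i}\Delta_M=\mathbb E_\nu\partial_{\gamma_i}\Delta_M=2ig\qquad(i\le k).\tag{10}$$

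**The margin is nearly optimal.** By AM–GM and the integrality of the $c^M_{ij}$,
$$\sum_{i\le k}(\partial_{\alpha_i}+\partial_{\gamma_i})\Delta_M=\sum_{i,j\le k}c^M_{ij}(\alpha_i+\gamma_j)\ge2\sqrt{\Delta_M}.$$
Summing (10) over $i$ now gives $\mathbb E_\nu\big[\sqrt{\Delta_M}\,(\kappa-\sqrt{\Delta_M})\big]\le0$.

We always have $1/\beta\le\Delta_M\le1$. By (9), $\Delta_M\le\Gamma+h$ outside a set of $\nu$-mass $C\beta^{-2}$. If $\Gamma+h<\kappa^2$, it follows that
$$\tfrac12\beta^{-1/2}\big(\kappa-\sqrt{\Gamma+h}\big)\le C\beta^{-2}.$$
In either case, $\Gamma\ge\kappa^2-2h$.

**The increments are nearly equal.** The attention weights sum to one, so
$$1=\sum_{i\le k}i(\alpha_i+\gamma_i)=\sum_{i\le k}i\Big(2\sqrt{\alpha_i\gamma_i}+(\sqrt{\alpha_i}-\sqrt{\gamma_i})^2\Big).$$
Compare this with $\sum_{i\le k}2i\kappa=1$, and use $\alpha_i\gamma_i\ge\Gamma$. We obtain $\sqrt{\alpha_i\gamma_i}=\kappa+O(h)$ and $\alpha_i,\gamma_i=\kappa+O(\sqrt h)$.

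For any attention vector of positive margin, the same sum is at most 1. So no margin exceeds $\kappa^2$. This value is attained when all the increments equal $\kappa$.

**Pairing.** A pattern with $\sum_{i,j\le k}c^M_{ij}\ge2$ has $\Delta_M\ge\Gamma+\kappa^2/2$. By (9), such patterns have total $\nu$-mass at most $e^{-c\beta}$.

For every other $M\neq\mathrm{id}$, the only nonzero coefficient with $i,j\le k$ is a single $c^M_{ii}=1$. Let $\nu_i$ be the mass of the patterns with index $i$. Then (10) becomes
$$\nu_i\gamma_i+O(e^{-c\beta})=2ig=\nu_i\alpha_i+O(e^{-c\beta}).$$
Since $g\ge\kappa^2/2$, we have $\nu_i\ge c$, and hence $|\alpha_i-\gamma_i|\le Ce^{-c\beta}$. Together with $\sqrt{\alpha_i\gamma_i}=\kappa+O(h)$, this gives $\alpha_i=\kappa+O(h)$. Summing the increments proves the theorem. ∎
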